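\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathbb{E}_\theta}
\newcommand{\EO}{\mathbb{E}_\Omega}
\newcommand{\un}{\mathbf{1}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title[Partially observed Hawkes processes: a short proof]
{A short proof of the estimation rates for a partially observed system of Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

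\begin{abstract}
Consider $N$ Hawkes processes interacting through a directed random graph with unknown edge
probability $p$, and suppose that only $K$ of them are observed. Liu, extending work of Delattre
and Fournier, obtained rates of convergence for explicit estimators of $p$ in the subcritical and
supercritical cases. We give a short, self-contained proof of both theorems. One expansion around
the mean-field limit handles the variance across individuals in both cases, and one orthogonality
lemma replaces the covariance computations. In the subcritical case the proof also removes the
error term $Ne^{-C'K}$ and needs fewer moments of the memory kernel. At the endpoint $p=1$ the
original statements fail, and we prove them after replacing one statistic by its positive part.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Hawkes processes \cite{H} describe events that trigger further events, such as spikes in a network
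of neurons. When the network is large, one may try to recover its density of connections from the
activity alone. Delattre and Fournier \cite{DF} did this when every individual is observed, and
proposed estimators for the case where only a subsample is observed. Liu \cite{L} proved rates of
convergence for these estimators. Central limit theorems, built on the estimates of \cite{DF,L},
are given by Liu \cite{L2} and by Liu, Xu and Zhang \cite{LXZ}. Chevallier, L\"ocherbach and Ost
\cite{CLO} treat a related discrete-time model by means of coalescing random walks.

\subsection{Model}
Individual $j$ influences individual $i$ when $\theta_{ij}=1$, where the $\theta_{ij}$ are
independent Bernoulli$(p)$ variables. Everyone acts spontaneously at rate $\mu$. In addition, an
action of $j$ raises the rate of $i$ by $\theta_{ij}\phi(s)/N$ after a delay $s$. Put
$\Lambda=\int_0^\infty\phi$. The number of actions grows linearly when $\Lambda p<1$ (subcritical
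case) and exponentially when $\Lambda p>1$ (supercritical case).

\subsection{Main Goals}
Our goal is a simple proof of the two main theorems of \cite{L}. The only earlier proof we know is
the original one, which takes over forty pages and imports many lemmas from \cite{DF}. It rests on
a fine analysis of a random resolvent, on case-by-case bounds for covariances of products of
martingales and, in the supercritical case, on a quantitative Perron--Frobenius theorem. We replace
these by three observations.

\begin{itemize}
\item One event suffices: the centered matrix $((\theta_{ij}-p)/N)$ has operator norm at most
$4/\sqrt N$. This event depends neither on $K$ nor on the case.
\item On this event, the remainder of a first-order expansion around the mean-field limit is so
small that it can be discarded by the Cauchy--Schwarz inequality, whatever $K$ is. This settles two
of the three subcritical estimators and the supercritical one together
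(Proposition \ref{spatial}).
\item After the memory is truncated, the last estimator is a sum of squares of stochastic
integrals. It is therefore close to a quadratic variation, which is linear in the process and has
an explicit mean (Proposition \ref{temporal}).
\end{itemize}

Apart from the existence of the process, the proofs of the two theorems use only textbook tools.

\begin{remark}
Several ingredients come from earlier work. Formula \eqref{resolvent} is
\cite[Lemma 11]{DF}; see also \cite{BDHM}. The mean-field limit is that of \cite{DFH}, and the role
of the row sums of the graph is explained in the heuristics of \cite{DF}. The argument of Lemma
\ref{squares} is applied to the martingales $M^i$ themselves in the supercritical part of \cite{L},
and It\^o's formula plays a similar role in \cite{LXZ}. A cut of the past at distance $\Delta$
occurs in the covariance estimates of \cite{DF,L}. The cancellation of the bias in Section
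\ref{sec:third} is the mechanism behind the trapezoidal windows of Politis and Romano \cite{PR}.
Finally, comparing a system with its mean-field version through a norm of the centered adjacency
matrix is a familiar device; see for instance \cite{OR}.
\end{remark}

\section{Main results}

\subsection{Setting}
Fix $p\in(0,1]$, $\mu>0$ and a locally integrable $\phi:[0,\infty)\to[0,\infty)$. Let
$\theta=(\theta_{ij})_{i,j\le N}$ be as above and let $\Pi^1,\dots,\Pi^N$ be Poisson measures on
$[0,\infty)^2$ with Lebesgue intensity, independent of each other and of $\theta$. The system
\begin{equation}\label{system}
Z^i_t=\int_0^t\!\int_0^\infty \un_{\{x\le\lambda^i_s\}}\Pi^i(ds,dx),\qquad
\lambda^i_t=\mu+\frac1N\sum_{j=1}^N\theta_{ij}\int_{[0,t)}\phi(t-s)\,dZ^j_s
\end{equation}
has a unique adapted c\`adl\`ag solution with $\E[Z^i_t]<\infty$ for all $i$ and $t$
\cite[Proposition 1]{DF}. We observe $Z^1,\dots,Z^K$, where $1\le K\le N$. The dependence on $N$
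and $K$ is left out of the notation. For $x\in\R^N$ we write
\[
\bar x=\frac1K\sum_{i=1}^Kx_i,\qquad \sigma(x)^2=\frac1K\sum_{i=1}^K(x_i-\bar x)^2,\qquad
S(x)=N\big(\sigma(x)^2-\bar x\big).
\]
The Euclidean norm is $|x|$, and $a^+=\max(a,0)$.

\subsection{Assumptions}
As in \cite{DF,L}, we suppose either that, for some $q\ge1$,
\begin{equation}
0<\Lambda p<1\quad\text{and}\quad\int_0^\infty s^q\phi(s)\,ds<\infty, \tag{$H(q)$}
\end{equation}
or that
\begin{equation}
1<\Lambda p\le\infty\quad\text{and}\quad t\mapsto\int_0^t|d\phi(s)|\ \text{ has at most polynomial growth.}
\tag{$A$}
\end{equation}
The second part of $(A)$ will be used only through the polynomial growth of $\phi$.

\subsection{The result in the subcritical case}
For $t\ge1$ and $\Delta>0$ with $t/(2\Delta)\in\mathbb N^*$, the three estimators are
\begin{gather*}
\varepsilon_t=\frac{\bar Z_{2t}-\bar Z_t}{t},\qquad
\cV_t=\frac{S(Z_{2t}-Z_t)}{t^2},\qquad
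\cX_{\Delta,t}=2\cZ_{2\Delta,t}-\cZ_{\Delta,t}-\frac{N-K}{K}\,\varepsilon_t,\\
\text{where}\qquad
\cZ_{\tau,t}=\frac Nt\sum_{a=t/\tau}^{2t/\tau}\big(\bar Z_{a\tau}-\bar Z_{(a-1)\tau}-\tau\varepsilon_t\big)^2 .
\end{gather*}
In \cite{L} this sum starts at $t/\tau$ in the statement and at $t/\tau+1$ in the proof. Our
argument covers both conventions. For $u,v\ge0$ and $w>0$, define $\Psi(u,v,w)\in\R^3$ by
\[
\Psi_1=u\sqrt{\frac uw},\qquad \Psi_2=\frac{v+(u-\Psi_1)^2}{u(u-\Psi_1)},\qquad
\Psi_3=\frac{1-\Psi_1/u}{\Psi_2}.
\]
Set $\Psi=0$ elsewhere, and also wherever a denominator vanishes.

\begin{theorem}\label{sub}
Assume $(H(q))$ with $q\ge3/2$. There is $C=C(q,p,\mu,\phi)$ such that for all
$\varepsilon\in(0,1)$, $1\le K\le N$, $t\ge1$ and $\Delta\ge1/2$ with $t/(2\Delta)\in\mathbb N^*$,
\begin{multline*}
P\Big(\big|\Psi(\varepsilon_t,\cV_t^+,\cX_{\Delta,t})-(\mu,\Lambda,p)\big|\ge\varepsilon\Big)\\
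\le\frac C\varepsilon\Big(\frac1{\sqrt K}+\frac N{t\sqrt K}
+\frac NK\Big(\sqrt{\frac\Delta t}+\frac1{\Delta^q}\Big)\Big).
\end{multline*}
If $p<1$, the same bound holds with $\cV_t$ in place of $\cV_t^+$.
\end{theorem}

The following is \cite[Theorem 2.3]{L}, without its additional term $CNe^{-C'K}$.

\begin{cor}\label{liu}
Assume $(H(q))$ with $q>3$ and let $\Delta_t=t/(2\lfloor t^{1-4/(q+1)}\rfloor)$. If $p<1$, then for
all $\varepsilon\in(0,1)$, $1\le K\le N$ and $t\ge1$,
\[
P\Big(\big|\Psi(\varepsilon_t,\cV_t,\cX_{\Delta_t,t})-(\mu,\Lambda,p)\big|\ge\varepsilon\Big)
\le\frac C\varepsilon\Big(\frac1{\sqrt K}+\frac N{t\sqrt K}+\frac N{K\sqrt{t^{1-4/(q+1)}}}\Big).
\]
If $p=1$, this holds with $\cV_t^+$ in place of $\cV_t$.
\end{cor}

\begin{proof}
We have $\frac12t^{4/(q+1)}\le\Delta_t\le t^{4/(q+1)}$. In particular $\Delta_t\ge1/2$ and
$\Delta_t^{-q}\le2^qt^{-3}$, so Theorem \ref{sub} gives the bound.
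\end{proof}

\begin{remark}
Taking $\Delta$ of order $t^{1/(2q+1)}$ in Theorem \ref{sub} improves the last term to
$(N/K)\,t^{-q/(2q+1)}$.
\end{remark}

\subsection{The result in the supercritical case}
Set
\[
\cU_t=\frac{S(Z_t)}{(\bar Z_t)^2}\,\un_{\{\bar Z_t>0\}},\qquad
\cP_t=\frac{\un_{\{\cU_t\ge0\}}}{1+\cU_t^+},\qquad
\widetilde\cP_t=\frac1{1+\cU_t^+}.
\]
The assertion about $\cP_t$ below is \cite[Theorem 2.7]{L}.

\begin{theorem}\label{super}
Assume $(A)$ and let $\alpha_0>0$ solve $p\int_0^\infty e^{-\alpha_0s}\phi(s)\,ds=1$. For every
$\eta>0$ there is $C=C(\eta,p,\mu,\phi)$ such that for all $\varepsilon\in(0,1)$, $1\le K\le N$ and
$t\ge0$,
\[
P\big(|\widetilde\cP_t-p|\ge\varepsilon\big)\le
\frac{Ce^{4\eta t}}{\varepsilon}\Big(\frac N{\sqrt K\,e^{\alpha_0t}}+\frac1{\sqrt K}\Big).
\]
If $p<1$, the same bound holds with $\cP_t$ in place of $\widetilde\cP_t$.
\end{theorem}

\begin{remark}\label{endpoint}
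The statements in \cite{L} allow $p=1$ with $\cV_t$ and $\cP_t$ unmodified. In that form they are
false at $p=1$. The limits of $\cV_t$ and $\cU_t$ are then $0$, these statistics can be negative
with probability close to $1/2$, and in that event the estimators return $0$. We check this in
Subsection \ref{sec:endpoint}.
\end{remark}

\section{Analysis of a random matrix}

\subsection{Some notations}
Write $\hat f(a)=\int_0^\infty e^{-as}f(s)\,ds$ and $(f*g)_t=\int_0^tf(s)g(t-s)\,ds$. To treat the
two cases together, put
\[
\alpha=0\ \text{ under }(H(q)),\qquad \alpha=\alpha_0+\eta/2\ \text{ under }(A),\qquad
m_t=(1+t)e^{\alpha t}.
\]
In both cases $p\hat\phi(\alpha)<1$ and $\hat\phi(\alpha/2)<\infty$. Fix $\rho>p$ with
$\rho\hat\phi(\alpha)<1$. The constants $C,c>0$ depend only on $p,\mu,\phi$ and on $q$ or $\eta$.
Because of the term $1/\sqrt K$, both theorems are trivial for bounded $N$. We therefore assume that
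$p+4/\sqrt N\le\rho$.

Let $\un\in\R^N$ be the vector of ones, and let $\be$ have coordinates
$\be_j=K^{-1}\un_{\{j\le K\}}$, so that $\bar x=\be\cdot x$. Let $J$ be the $N\times N$ matrix with
all entries $1/N$, and set
\[
A=\theta/N,\qquad B=A-pJ,\qquad \xi=B\un,\qquad \Omega=\{\|B\|_\op\le4/\sqrt N\}.
\]
The $N\xi_i$ are independent centered Binomial$(N,p)$ variables, so
\begin{equation}\label{xi}
\E[\xi_i]=0,\qquad \E[\xi_i^2]=p(1-p)/N,\qquad \E[\xi_i^4]\le C/N^2 .
\end{equation}
We write $\Et$ for the expectation given $\theta$, $\|X\|_\theta=\Et[|X|^2]^{1/2}$ for a random
scalar or vector $X$, and $\EO[X]=\E[\un_\Omega X]$. Finally, let
\[
G(s)=\sum_{n\ge1}\phi^{*n}(s)A^n,\qquad \psi(s)=p^{-2}\sum_{n\ge1}\rho^n\phi^{*n}(s).
\]
By the choice of $\rho$ we have $\hat\psi(\alpha)<\infty$. Under $(H(q))$, convexity gives
$\int s^q\phi^{*n}\le n^q\Lambda^{n-1}\int s^q\phi$. Hence $\int s^q\psi<\infty$ and
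\begin{equation}\label{tail}
\int_x^\infty\psi(s)\,ds\le Cx^{-q}\qquad(x>0).
\end{equation}

\subsection{The good event}

\begin{lemma}\label{good}
We have $P(\Omega^c)\le e^{-3N}$. On $\Omega$, we have $\|A\|_\op\le\rho$, $|\xi|\le4$ and
\[
0\le G_{ij}(s)\le\psi(s)/N\ \text{ for all }i,j,\qquad\text{whence}\qquad\|G(s)\|_\op\le\psi(s).
\]
\end{lemma}

\begin{proof}
The first claim is the usual net argument. The unit sphere of $\R^N$ has a $1/4$-net with at most
$9^N$ points \cite[Corollary 4.2.13]{V}, and $\|B\|_\op\le2\max x\cdot By$, where $x,y$ range over
the net. For unit vectors $x,y$, Hoeffding's inequality gives $P(x\cdot By>2/\sqrt N)\le e^{-8N}$.
Thus $P(\Omega^c)\le81^Ne^{-8N}\le e^{-3N}$.

On $\Omega$ the bounds on $A=pJ+B$ and $\xi=B\un$ are immediate. Rows and columns of $A$ have norm
at most $N^{-1/2}$, so writing $A^n=AA^{n-2}A$ gives $(A^n)_{ij}\le\rho^{n-2}/N$ for $n\ge2$. Also
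$A_{ij}\le1/N$. Hence $(A^n)_{ij}\le p^{-2}\rho^n/N$ for all $n\ge1$.
\end{proof}

From now on, all estimates conditional on $\theta$ are understood on $\Omega$.

\subsection{Matrix analysis for the third estimator}
Assume $(H(q))$. On $\Omega$, put
\[
Q=\Id+\int_0^\infty G(s)\,ds=(\Id-\Lambda A)^{-1},\qquad
\gamma=\mu Q\un,\qquad \beta=N(Q^T-\Id)\be .
\]
By Lemma \ref{good}, the coordinates of $\gamma$ and $\beta$ lie in $[0,C]$. We also set
\begin{equation}\label{uvw}
d=\frac{\Lambda p}{1-\Lambda p},\quad u=\frac\mu{1-\Lambda p},\quad
v=\Big(\frac1p-1\Big)(u-\mu)^2,\quad w=u(1+d)^2 .
\end{equation}

\begin{lemma}\label{coord}
For every $j$, $\EO|\gamma_j-u|\le C/\sqrt N$ and $\EO|\beta_j-d|\le C/\sqrt K$.
\end{lemma}

\begin{proof}
Let $Q_0=(\Id-\Lambda pJ)^{-1}=\Id+dJ$. The resolvent identities $Q-Q_0=\Lambda QBQ_0$ and
$Q^T-Q_0=\Lambda Q^TB^TQ_0$ give
\[
\gamma-u\un=\Lambda QB(u\un),\qquad \beta-d\un=\Lambda Q^TB^T(NQ_0\be).
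\]
For deterministic $x$, each coordinate of $Bx$ or $B^Tx$ has second moment at most $|x|^2/N^2$.
Since $0\le Q_{ij}\le\un_{\{i=j\}}+C/N$ on $\Omega$, it follows that $\EO|(QBx)_j|$ and
$\EO|(Q^TB^Tx)_j|$ are at most $C|x|/N$. Finally $|u\un|=u\sqrt N$ and $|NQ_0\be|\le CN/\sqrt K$.
\end{proof}

\section{Some auxiliary processes}

\subsection{The martingales}
Given $\theta$, the processes $M^i_t=Z^i_t-\int_0^t\lambda^i_s\,ds$ are square integrable
martingales with $[M^i,M^j]=\un_{\{i=j\}}Z^i$. Integrating the intensity in \eqref{system} gives
\begin{equation}\label{volterra}
Z_t=\mu t\un+M_t+A(\phi*Z)_t .
\end{equation}
On $\Omega$, a locally bounded solution of $x=g+A\,\phi*x$ equals $x=g+G*g$. Indeed, after $n$
iterations the remainder at time $t$ is at most
$(\rho\hat\phi(\alpha))^ne^{\alpha t}\sup_{[0,t]}|x|$. Hence
\begin{equation}\label{resolvent}
Z_t=\int_0^t\nu(s)\,ds+M_t+(G*M)_t,\qquad\text{where}\quad
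\nu(s)=\mu\un+\mu\int_0^sG(r)\un\,dr .
\end{equation}
In particular $\Et[Z_t]=\int_0^t\nu$. By Lemma \ref{good}, $\nu_j(s)\le Ce^{\alpha s}$, and so
$\Et[Z^j_t]\le Cm_t$.

A \emph{test function} is a bounded measurable $f:[0,\infty)\to\R^N$ with bounded support, which
may depend on $\theta$ but is otherwise deterministic. Products and squares of vectors are taken
coordinatewise. We write $Z(f)=\sum_j\int f_j\,dZ^j$ and $M(f)=\sum_j\int f_j\,dM^j$. Then
\begin{equation}\label{iso}
\Et[M(f)^2]=\Et[Z(f^2)]=\sum_j\int f_j(s)^2\nu_j(s)\,ds .
\end{equation}

\begin{lemma}\label{squares}
If the test functions $f^{(1)},\dots,f^{(n)}$ satisfy $f^{(a)}f^{(b)}=0$ for $a\ne b$, then
\[
\Big\|\sum_a\Big(M(f^{(a)})^2-Z\big((f^{(a)})^2\big)\Big)\Big\|_\theta^2
\le C\sum_a\big\|Z\big((f^{(a)})^2\big)\big\|_\theta^2 .
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Let $X^a_s=M(f^{(a)}\un_{[0,s]})$ and
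$L^a=(X^a)^2-[X^a]=2\int X^a_-\,dX^a$. The $a$-th summand on the left is $L^a_\infty$. The
Burkholder--Davis--Gundy inequality $\Et[\sup_s|X^a_s|^4]\le C\,\Et[[X^a]_\infty^2]$ shows that $L^a$
is a square integrable martingale with $\|L^a_\infty\|_\theta\le C\|Z((f^{(a)})^2)\|_\theta$. For
$a\ne b$ we have $[X^a,X^b]=0$, hence $[L^a,L^b]=0$. The summands are therefore orthogonal.
\end{proof}

\subsection{Expansion around the mean-field limit}
Define the deterministic scalar functions
\[
\zeta(s)=\mu+\mu\sum_{n\ge1}p^n\int_0^s\phi^{*n}(r)\,dr,\qquad z_t=\int_0^t\zeta(s)\,ds,\qquad
h=\phi*z .
\]
Then $z_t=\mu t+ph_t$. Since $\zeta(s)\le Ce^{\alpha s}$, both $z_t$ and $h_t$ lie in $[0,Cm_t]$.

\begin{lemma}\label{expansion}
For all $t\ge0$:
\begin{itemize}
\item[(i)] $\|Z_t-z_t\un-M_t\|_\theta\le Cm_t$;
\item[(ii)] $Z_t=c_t\un+M_t+h_t\xi+R_t$, for some random scalar $c_t$ and some random vector $R_t$
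with $\|R_t\|_\theta^2\le C(m_t+m_t^2/N)$.
\end{itemize}
\end{lemma}

Note that these norms involve the sum over all $N$ coordinates, with no normalization.

\begin{proof}
Let $D=Z-z\un$. As $A\un=p\un+\xi$, equation \eqref{volterra} becomes
\begin{equation}\label{D}
D=M+h\xi+A\,\phi*D .
\end{equation}
Thus $D-M=h\xi+G*(M+h\xi)$. By Lemma \ref{good} and \eqref{iso},
\[
|h_sG(r)\xi|\le C\psi(r)m_s,\qquad
\|G(r)M_s\|_\theta^2=\sum_{i,j}G_{ij}(r)^2\,\Et[Z^j_s]\le C\psi(r)^2m_s .
\]
Since $m\ge1$ and $\psi*m\le\hat\psi(\alpha)m$, Minkowski's inequality gives (i).

Next, insert $A=pJ+B$ in \eqref{D}. The range of $J$ is $\R\un$, so the decomposition in (ii) holds
with $R=B\,\phi*D$. By (i) and \eqref{iso}, $\|D_s\|_\theta\le C(\sqrt{Nm_s}+m_s)$. Moreover
$\phi*\sqrt m\le\hat\phi(\alpha/2)\sqrt m$ and $\phi*m\le\hat\phi(\alpha)m$. As
$\|B\|_\op\le4/\sqrt N$, we get $\|R_t\|_\theta\le C(\sqrt{m_t}+m_t/\sqrt N)$.
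\end{proof}

\section{The first and second estimators in both cases}

\begin{prop}\label{spatial}
Assume $(H(q))$ or $(A)$. For $s,t\ge0$, let $Y=Z_{s+t}-Z_s$, $y=z_{s+t}-z_s$ and $m=m_{s+t}$. Then
\[
\EO|\bar Y-y|\le\frac{Cm}{\sqrt K},\qquad
\EO\Big|S(Y)-\Big(\frac1p-1\Big)(y-\mu t)^2\Big|\le\frac{C(Nm+m^2)}{\sqrt K}.
\]
\end{prop}

\begin{proof}
In this proof $M$, $h$ and $R$ denote increments over $(s,s+t]$. Given $\theta$, the coordinates of
$M$ are centered and orthogonal, with variance at most $Cm$. Together with Lemma
\ref{expansion}(i) and the inequality $|\bar x|\le|x|/\sqrt K$, this gives the first bound. It also
gives $\|Y_i\|_\theta\le Cm$ for every $i$.

Put $W=M+h\xi$ and $b=m+m^2/N$. Since $y-\mu t=ph$, the second bound is equivalent to
\begin{equation}\label{goal}
\EO\big|\sigma(Y)^2-\bar Y-h^2\E[\xi_1^2]\big|\le Cb/\sqrt K .
\end{equation}
The map $\sigma$ is a seminorm that vanishes on $\R\un$, so Lemma \ref{expansion}(ii) gives
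$|\sigma(Y)-\sigma(W)|\le\sigma(R)\le|R|/\sqrt K$. We have $\EO[|R|^2]\le Cb$ and, by \eqref{xi},
$\EO[\sigma(W)^2]\le\EO[\overline{W^2}]\le Cb$. By the Cauchy--Schwarz inequality,
\[
\EO|\sigma(Y)^2-\sigma(W)^2|\le Cb/\sqrt K .
\]
It remains to bound the four terms on the right of
\[
\sigma(W)^2-\bar Y-h^2\E[\xi_1^2]
=\big(\overline{M^2}-\bar Y\big)+2h\,\overline{\xi M}
+h^2\big(\overline{\xi^2}-\E[\xi_1^2]\big)-(\bar W)^2 .
\]
For the first, apply Lemma \ref{squares} to the indicators of $\{i\}\times(s,s+t]$, $i\le K$. For
the second, use $\Et[(\overline{\xi M})^2]\le Cm\,\overline{\xi^2}/K$ and \eqref{xi}. For the last
two, use \eqref{xi}, the independence of the $\xi_i$ and the orthogonality of the $M^i$. The four
terms have $\EO|\cdot|$ at most
\[
\frac{Cm}{\sqrt K},\qquad \frac{Cm^{3/2}}{\sqrt{NK}},\qquad \frac{Cm^2}{N\sqrt K},\qquad\frac{Cb}K
\]
respectively. Since $m^{3/2}/\sqrt N\le b$, this proves \eqref{goal}.
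\end{proof}

\section{The third estimator in the subcritical case}\label{sec:third}

Throughout this section we assume $(H(q))$ with $q\ge3/2$, and
\begin{equation}\label{regime}
t\ge\sqrt K,\qquad 1/2\le\Delta\le t/4,\qquad t/(2\Delta)\in\mathbb N^* .
\end{equation}
In particular $t^{-q}\le(Kt)^{-1/2}$. We put $\delta=\sqrt{\Delta/t}+\Delta^{-q}$, so that
$\delta\le C$.

\begin{prop}\label{temporal}
With $w$ as in \eqref{uvw}, $\EO|\cX_{\Delta,t}-w|\le C(K^{-1/2}+\delta N/K)$.
\end{prop}

For a test function $f$ and $x\in[0,\infty]$, write $\|f\|_r=(\sum_j\int|f_j|^r)^{1/r}$ and
\[
\gamma(f)=\int\gamma\cdot f(s)\,ds,\qquad T_xf(s)=f(s)+\int_0^xG(r)^Tf(s+r)\,dr .
\]

\begin{lemma}\label{linear}
If the test function $f$ vanishes on $[0,t/2)$, then $\|M(T_\Delta f)\|_\theta\le C\|f\|_2$ and
\begin{align}
\|Z(f)-\gamma(f)\|_\theta&\le C\big(\|f\|_2+t^{-q}\|f\|_1\big),\label{lin1}\\
\|Z(f)-\gamma(f)-M(T_\Delta f)\|_\theta&\le C\big(\Delta^{-q}\|f\|_2+t^{-q}\|f\|_1\big).\label{lin2}
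\end{align}
\end{lemma}

\begin{proof}
The paths of $M$ have locally finite variation, so \eqref{resolvent} and Fubini's theorem give
$Z(f)=\int\nu\cdot f+M(T_\infty f)$. By Lemma \ref{good} and \eqref{tail},
$|\nu_j(s)-\gamma_j|\le Ct^{-q}$ for $s\ge t/2$. The same two facts and Minkowski's inequality give
$\|T_xf\|_2\le C\|f\|_2$ and $\|T_\infty f-T_\Delta f\|_2\le C\Delta^{-q}\|f\|_2$. Finally,
$\|M(g)\|_\theta\le C\|g\|_2$ for every test function $g$, by \eqref{iso}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{temporal}]
Applying \eqref{lin1} to $f=t^{-1}\be\un_{(t,2t]}$ gives
\begin{equation}\label{eps}
\|\varepsilon_t-\bar\gamma\|_\theta\le C(Kt)^{-1/2}.
\end{equation}
Fix $\tau\in\{\Delta,2\Delta\}$. For $t/\tau\le a\le2t/\tau$, let
\[
I_a=((a-1)\tau,a\tau]\subset[t/2,2t],\qquad X_a=Z(\be\un_{I_a})-\tau\varepsilon_t,\qquad
g_a=T_\Delta(\be\un_{I_a}).
\]
Thus $\cZ_{\tau,t}=(N/t)\sum_aX_a^2$. We write $\sum'$ for the sum over $t/\tau<a\le2t/\tau$.

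\smallskip
\emph{Step 1: reduction to stochastic integrals.}
We have $\|\be\un_{I_a}\|_2=\sqrt{\tau/K}$, $\|\be\un_{I_a}\|_1=\tau$ and
$\gamma(\be\un_{I_a})=\tau\bar\gamma$. Lemma \ref{linear} and \eqref{eps} give
\[
\|M(g_a)\|_\theta\le C\sqrt{\frac\Delta K},\qquad
\|X_a-M(g_a)\|_\theta\le C\Big(\Delta^{-q}\sqrt{\frac\Delta K}+\frac\Delta{\sqrt{Kt}}\Big)
=C\delta\sqrt{\frac\Delta K}.
\]
Hence $\Et|X_a^2-M(g_a)^2|\le C\delta\Delta/K$ and $\Et[X_a^2]\le C\Delta/K$. We use the first bound
for $a>t/\tau$ and the second for $a=t/\tau$, if that term is present. As $\Delta/t\le\delta$, we
obtain
\begin{equation}\label{step1}
\Et\Big|\cZ_{\tau,t}-\frac Nt{\sum}'M(g_a)^2\Big|\le C\delta\frac NK .
\end{equation}

\emph{Step 2: reduction to the quadratic variation.}
The $j$-th coordinate of $g_a$ is
\[
g_{a,j}(s)=\int\un_{I_a}(s+r)\,\kappa_j(dr),\qquad\text{where}\quad
\kappa_j(dr)=\be_j\delta_0(dr)+(G(r)^T\be)_j\un_{[0,\Delta]}(r)\,dr
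\]
and $\delta_0$ is the Dirac mass at $0$. The measure $\kappa_j$ is nonnegative and carried by
$[0,\Delta]$. By Lemma \ref{good} and \eqref{tail}, its mass is
\begin{equation}\label{mass}
k_j=\be_j+\beta'_j/N,\qquad\text{with}\quad0\le\beta'_j\le\beta_j\le\beta'_j+C\Delta^{-q}.
\end{equation}
Therefore $\sum_jg_{a,j}(s)^2\le\sum_jk_j^2\le C/K$ for all $s$. Moreover $g_a$ vanishes outside
$((a-1)\tau-\Delta,a\tau]$, so $g_ag_{a'}=0$ when $|a-a'|\ge2$.

Let $F=\sum'g_a^2$. It vanishes outside $[t/2,2t]$ and satisfies $\sum_jF_j(s)\le C/K$. By
\eqref{lin1} and $\Delta\ge1/2$,
\[
\|Z(g_a^2)\|_\theta\le C\Delta/K\quad(a>t/\tau),\qquad \|Z(F)-\gamma(F)\|_\theta\le C\sqrt t/K .
\]
Now apply Lemma \ref{squares} separately to the even and to the odd indices $a$. We get
\begin{equation}\label{step2}
\frac Nt\Big\|{\sum}'M(g_a)^2-\gamma(F)\Big\|_\theta
\le C\frac Nt\Big(\sqrt{\frac t\Delta}\,\frac\Delta K+\frac{\sqrt t}K\Big)\le C\delta\frac NK .
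\end{equation}

\emph{Step 3: cancellation of the bias.}
For $r,r'\in[0,\Delta]$, the intervals $I_a-r$ and $I_a-r'$ overlap in length $\tau-|r-r'|$, because
$\tau\ge\Delta$. Hence
\[
\int g_{a,j}(s)^2\,ds=\tau k_j^2-b_j,\qquad\text{where}\quad
b_j=\iint|r-r'|\,\kappa_j(dr)\kappa_j(dr').
\]
Summing over the $t/\tau$ values of $a$,
\[
\frac Nt\gamma(F)=N\sum_j\gamma_jk_j^2-\frac N\tau\sum_j\gamma_jb_j .
\]
Neither $k_j$ nor $b_j$ depends on $\tau$, so the last term cancels exactly in the combination
$2\cZ_{2\Delta,t}-\cZ_{\Delta,t}$. From \eqref{eps}, \eqref{step1} and \eqref{step2} we conclude that
$\Et|\cX_{\Delta,t}-\Sigma|\le C\delta N/K$, where, by \eqref{mass},
\[
\Sigma=N\sum_{j=1}^N\gamma_jk_j^2-\frac{N-K}K\bar\gamma
=\frac1K\sum_{j=1}^K\gamma_j(1+2\beta'_j)+\frac1N\sum_{j=1}^N\gamma_j(\beta'_j)^2 .
\]
All the $\gamma_j$ and $\beta'_j$ are bounded by $C$, and $w=u(1+2d)+ud^2$. Lemma \ref{coord} and
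\eqref{mass} now give $\EO|\Sigma-w|\le C(K^{-1/2}+\Delta^{-q})$, which finishes the proof.
\end{proof}

\section{The final result in the subcritical case}

We use the following form of Markov's inequality. Suppose that a map $\Gamma$ satisfies
$|\Gamma(x)-\Gamma(x_0)|\le L|x-x_0|$ whenever $|x-x_0|\le1/L$. For $\varepsilon\in(0,1)$, the
inequality $|\Gamma(x)-\Gamma(x_0)|\ge\varepsilon$ then forces $|x-x_0|\ge\varepsilon/L$. So for any
random vector $X$,
\begin{equation}\label{markov}
P\big(|\Gamma(X)-\Gamma(x_0)|\ge\varepsilon\big)\le e^{-3N}+\frac L\varepsilon\,\EO|X-x_0| .
\end{equation}
The term $e^{-3N}$ is smaller than $1/\sqrt K$.

\begin{proof}[Proof of Theorem \ref{sub}]
If $t<\sqrt K$ or $\Delta>t/4$, the claimed bound exceeds $1$ as soon as $C\ge2$. So we may assume
\eqref{regime}. Apply Proposition \ref{spatial} with $s=t$. Here $m=1+2t$. By \eqref{tail},
$|\zeta(r)-u|\le Cr^{-q}$, so $|y/t-u|\le C/t$. Recalling \eqref{uvw}, we obtain
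\[
\EO|\varepsilon_t-u|+\EO|\cV_t-v|\le C\Big(\frac1{\sqrt K}+\frac N{t\sqrt K}\Big).
\]
Proposition \ref{temporal} bounds $\EO|\cX_{\Delta,t}-w|$.

We have $\sqrt{u/w}=1-\Lambda p$, $u-\mu=u\Lambda p>0$ and $v+(u-\mu)^2=u^2\Lambda^2p$. Hence
$\Psi(u,v,w)=(\mu,\Lambda,p)$, and no denominator vanishes at this point. The map
$x\mapsto\Psi(x_1,x_2^+,x_3)$ is thus Lipschitz near $(u,v,w)$. If $p<1$, then $v>0$ and the same is
true of $\Psi$. Both assertions follow from \eqref{markov}.
\end{proof}

\section{Proof of the main theorem in the supercritical case}

\subsection{Proof of Theorem \ref{super}}
Since $N/\sqrt K\ge1$, the bound is trivial for $t\le1$. Let $t\ge1$. In view of Proposition
\ref{spatial}, we only need a lower bound on the deterministic quantity $z_t$.

By the definition of $\alpha_0$, the function $g(s)=e^{\alpha_0s}$ solves $g=f+p\,\phi*g$, where
\[
f(s)=p\int_0^\infty\phi(s+r)e^{-\alpha_0r}\,dr\le Ce^{\eta s}
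\]
because $\phi$ has at most polynomial growth. Iterating,
\[
e^{\alpha_0s}=f(s)+\sum_{n\ge1}p^n(\phi^{*n}*f)_s\le Ce^{\eta s}\zeta(s).
\]
Hence $z_t\ge\int_{t-1}^t\zeta\ge ce^{(\alpha_0-\eta)t}$. On the other hand
$m_t\le Ce^{(\alpha_0+\eta)t}$.

Let $X=(\bar Z_t/z_t,\ S(Z_t)/z_t^2)$ and $x_0=(1,1/p-1)$. As $0\le\mu t\le z_t$, we have
$|(1-\mu t/z_t)^2-1|\le2\mu t/z_t$. Proposition \ref{spatial} with $s=0$ therefore gives
\begin{equation}\label{superL1}
\EO|X-x_0|\le C\Big(\frac{m_t}{z_t\sqrt K}+\frac{Nm_t+m_t^2}{z_t^2\sqrt K}+\frac t{z_t}\Big)
\le Ce^{4\eta t}\Big(\frac1{\sqrt K}+\frac N{\sqrt K\,e^{\alpha_0t}}\Big).
\end{equation}
Now $\cU_t=X_2X_1^{-2}\un_{\{X_1>0\}}$. So $\widetilde\cP_t$ is a function of $X$ which is Lipschitz
near $x_0$ and equals $p$ at $x_0$. If $p<1$, then $1/p-1>0$ and the same is true of $\cP_t$. We
conclude by \eqref{markov}. \qed

\subsection{Proof of Remark \ref{endpoint}}\label{sec:endpoint}
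Let $p=1$ and $K=N\to\infty$. In the subcritical case take $t=N$ and $Y=Z_{2t}-Z_t$. In the
supercritical case take $t=\alpha_0^{-1}\log N$, $\eta<\alpha_0/8$ and $Y=Z_t$. The bounds claimed in
\cite{L} then tend to $0$ for fixed $\varepsilon$. Also $\bar Y\to\infty$ in probability, by
Proposition \ref{spatial} and \eqref{superL1}.

All the intensities $\lambda^i$ coincide and depend only on $\sum_jZ^j$. So, given $n=N\bar Y$, the
vector $Y$ is multinomial with $n$ trials and $N$ equally likely cells. Moreover
$S(Y)=\bar Y(\chi^2-N)$, where $\chi^2=\sum_i(Y_i-\bar Y)^2/\bar Y$ is Pearson's statistic. By
Tumanyan's theorem \cite{T}, $(\chi^2-N)/\sqrt{2N}$ is asymptotically standard normal when
$N\to\infty$ and $n/N\to\infty$. Hence $P(S(Y)<0)\to1/2$. On this event
$\Psi(\varepsilon_t,\cV_t,\cX_{\Delta_t,t})=0$ in the first case and $\cP_t=0$ in the second,
whereas $p=1$. \qed

\end{document}
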